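\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Optimal sample cost of the quantum twin-peaks test at small tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The twin-peaks test of Morelli \emph{et al.} consumes copies of a quantum state until the posterior density of a parameter is $A$ times larger at its peak than anywhere at distance $\delta$ or more. The quantum Fisher information $\I$ suggests a best mean cost of $2\log A/(\I\delta^2)$ copies. We determine the optimal cost to leading order for fixed $A$ and $\delta\to0$, allowing arbitrary measurements and quantum memory. For regular one-parameter families of full-rank states, and among strategies with a consistent estimate, it is $2\log A/(\J\delta^2)$, where $\J$ is the Fisher information of the \emph{right} logarithmic derivative. The gain $\J/\I$ can be arbitrarily large. For the uniformly distributed phase of a pure qubit, the scaling itself changes: the optimum is $2\arcosh^2\!\sqrt A/[\delta^2\log(1/\delta)]$, and a projective measurement attains it. Any strategy this fast misses the phase by more than $\delta$ with probability tending to one, so no fixed threshold guarantees a small error for all measurements. Finally, we show that in regular full-rank models $\J$ also sets the sharp earliest time at which a true posterior error guarantee can be issued with non-vanishing probability.
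\end{abstract}

\maketitle

\section{Introduction}

An experiment can be ended once its data single out one explanation clearly enough. Since the work of Wald~\cite{Wald}, the usual measure of clarity has been a likelihood ratio. In a quantum experiment the likelihood depends on the measurement, so one must also ask which measurement reaches a given ratio soonest. For two states, the answer at large ratios is given by the quantum relative entropy~\cite{Vargas,Li}.

Morelli \emph{et al.}~\cite{Morelli} recently carried this program over to a continuous parameter $\theta$. Their \emph{twin-peaks test} stops when the posterior density at its maximum exceeds, by a factor $A$, its value at every point at least $\delta$ away. Their \emph{complement test} stops when an interval of radius $\delta$ holds posterior probability $1-\epsilon$. For a measurement with Fisher information $I$, large $A$ and small $\delta$, they find that the twin-peaks test uses
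\begin{equation}\label{eq:source}
\E_\theta N\sim\frac{2\log A}{I(\theta)\,\delta^2}
\end{equation}
copies, and they conclude that the best strategy is governed by the quantum Fisher information (QFI) $\I$. They then study small $\delta$ at a fixed threshold. For the phase of a pure qubit, where $\I=1$, the collective covariant measurement needs $2\log A/\delta^2$ copies, and their best adaptive strategy matches it numerically.

In this article we find how far Eq.~\eqref{eq:source} can be improved when $A$ is fixed and $\delta\to0$. For regular full-rank models and consistent estimates, the optimum is Eq.~\eqref{eq:source} with $I$ replaced by the Fisher information $\J$ of the right logarithmic derivative (RLD). The QFI is the smallest monotone quantum extension of the Fisher information and $\J$ is the largest~\cite{Petz}. For a single parameter, the RLD Cram\'er-Rao bound~\cite{YuenLax} cannot be attained when $\J>\I$. Here $\J$ is nevertheless attained, with rank-one measurement operators and without discarding any run. For the pure qubit phase with a uniform prior, $\J$ is infinite and the optimal cost is smaller than Eq.~\eqref{eq:source} by a factor of order $\log(1/\delta)$. We obtain its exact constant.

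These savings come from reshaping the likelihood, and they do not make the estimate more accurate. For the pure phase we prove that every optimal strategy reports a wrong interval with probability tending to one. We also determine, up to logarithms, how large the threshold must be to prevent this. Reference~\cite{Morelli} already cautions that $A$ does not fix an error probability at finite sample size. Its equivalence between the tests concerns $A\to\infty$ at fixed $\delta$, a limit that we do not treat.

The same tools give a result about the complement test, whose error guarantee is valid for every measurement. In regular full-rank models, the best probability of passing it within $t/\delta^2$ copies jumps from exponentially small to non-vanishing at a value of $t$ fixed by $\J$.

Section~\ref{sec:framework} sets out the framework and the earlier work that we use. Section~\ref{sec:width} gives matching bounds on the width of a quantum likelihood. We derive the stopping times for mixed states in Sec.~\ref{sec:mixed} and treat the pure phase in Sec.~\ref{sec:phase}. The appendices contain the proofs. Logarithms are natural, and $Z$ is a standard normal variable.

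\section{Framework}\label{sec:framework}

\subsection{Models and Fisher informations}

The parameter space $\Theta$ is a compact interval or the circle $\mathbb R/2\pi\mathbb Z$. On the circle, differences are taken in $(-\pi,\pi]$ and every point is interior. The prior density $w$ is continuous and strictly positive. We call a family of states $\rho_\theta$ on $\mathbb C^d$ \emph{regular} if $\theta\mapsto\rho_\theta$ is injective and twice continuously differentiable, with $\rho_\theta>0$ and $\rho'_\theta\ne0$ everywhere. In an eigenbasis of $\rho=\rho_\theta$, with eigenvalues $\lambda_j$,
\begin{equation}
\I(\theta)=\sum_{j,k}\frac{2|\rho'_{jk}|^2}{\lambda_j+\lambda_k},\qquad
\J(\theta)=\tr\rho'\rho^{-1}\rho'=\sum_{j,k}\frac{(\lambda_j+\lambda_k)|\rho'_{jk}|^2}{2\lambda_j\lambda_k}.
\end{equation}
Hence $\J\ge\I$, with equality exactly when $[\rho,\rho']=0$. Every measurement on $k$ copies has Fisher information at most $k\I$~\cite{BC}.

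\subsection{Sequential strategies}

A \emph{strategy} requests copies one at a time, processes them with arbitrary instruments and quantum memory, and stops almost surely. Its classical record $m$ determines the number $N(m)$ of copies used and an estimate $\hat\theta(m)$. With respect to a reference measure $\dd m$, the record has likelihood
\begin{equation}
L_m(\theta)=\tr E_m\rho_\theta^{\otimes N(m)},\qquad E_m\ge0 .
\end{equation}
Running the strategy on a stock of $n$ copies defines a measurement on that stock. Padding the effects $E_m$ with identities, we therefore have
\begin{equation}\label{eq:povm}
\int_{N(m)\le n}E_m\otimes\one\;\dd m\le\one\qquad\text{for every }n .
\end{equation}
Our general lower bounds use only this constraint. We write $P_\theta$ and $\E_\theta$ at a fixed parameter, and $P$ and $\E$ for the prior averages.

A \emph{twin-peaks strategy} with threshold $A>1$ and tolerance $\delta$ is one for which, on every record, $\hat\theta$ maximizes $wL_m$ and
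\begin{equation}\label{eq:tp}
w(\hat\theta)L_m(\hat\theta)\ge A\,w(\theta)L_m(\theta)\qquad\text{whenever }|\theta-\hat\theta|\ge\delta .
\end{equation}
A record passes the \emph{complement test} with center $\hat\theta$ if
\begin{equation}\label{eq:comp}
\int_{|\theta-\hat\theta|\le\delta}wL_m\,\dd\theta\ge(1-\epsilon)\int_\Theta wL_m\,\dd\theta .
\end{equation}
These are the stopping conditions of Ref.~\cite{Morelli}. A family of strategies indexed by $\delta$ is \emph{consistent} if $\hat\theta\to\theta$ in $P_\theta$-probability as $\delta\to0$, for every $\theta$. No rate is required. An \emph{$M$-block strategy} measures successive blocks of at most $M$ fresh copies, carries no quantum memory between blocks, and records all outcomes. It may choose block sizes and measurements adaptively.

\subsection{Classical simulation and postselection}

Two lines of earlier work are closest to ours. Matsumoto~\cite{Matsumoto} showed that $\J$ is the least Fisher information of a classical model from which $\rho_\theta$ can be prepared to first order. Such simulations are a standard source of precision bounds~\cite{DKG}, and our lower bound for mixed states starts from his construction.

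In probabilistic metrology, a filter sharpens the estimate at the price of sometimes abstaining~\cite{Fiurasek,Gendra}. It cannot increase the Fisher information weighted by the success probability~\cite{Combes}. For dephased equatorial qubits of Bloch radius $r$, Calsamiglia \emph{et al.}~\cite{Calsamiglia} found that filtering within typical spin sectors reduces the variance to $(1-r^2)/(nr^2)$. They also found a smaller variance at exponentially small success probability. The first value equals $1/(n\J)$. Proposition~\ref{prop:filter} below reaches $1/(n\J)$ in every regular model, by a construction that needs no symmetry. We are not aware of an earlier general result of this kind.

It is classical that likelihood ratios can mislead when many hypotheses are compared~\cite{Stein,Birnbaum}, and our way of absorbing the abstentions is in the spirit of those examples. What is specific to the quantum case is that a consistent test also becomes faster. Results on large deviations~\cite{Hayashi,Meyer} and on composite sequential tests~\cite{Simpson} concern error probabilities, and do not determine the cost of condition~\eqref{eq:tp}.

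\section{The width of a quantum likelihood}\label{sec:width}

The QFI bounds the curvature of $-\log L_m$ at the true parameter, averaged over records. The twin-peaks test probes the curvature near the peak of each record, which can be larger. Our first result says that, up to an exponentially small remainder, no likelihood is sharper than a Gaussian of variance $1/(n\J)$.

\begin{proposition}[Width bound]\label{prop:width}
Let the model be regular, let $\theta_0$ be interior, and let $\kappa>\J(\theta_0)$. There are an open interval $V\ni\theta_0$ and a constant $b>0$ such that the following holds for all large $n$ and every strategy. Each record with $N(m)\le n$ has a function $G_m\ge0$ and a number $\Delta_m$ satisfying
\begin{equation}\label{eq:split}
G_m\le L_m\le G_m+\Delta_m\quad\text{on }V,\qquad \int_{N(m)\le n}\Delta_m\,\dd m\le e^{-bn},
\end{equation}
and, for each $\theta\in V$, the function
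\begin{equation}\label{eq:mono}
x\longmapsto e^{n\kappa x^2/2}\,[G_m(\theta+x)+G_m(\theta-x)]
\end{equation}
is nondecreasing for $x\ge0$, as long as $\theta\pm x\in V$.
\end{proposition}

Conversely, this Gaussian can be produced with a height that does not decay with $n$.

\begin{proposition}[Gaussian filters]\label{prop:filter}
Let the model be regular and let $\eta>0$. There are $c,R>0$ such that, for all large $n$, there exist operators $F_\vartheta\ge0$ on $n$ copies, $\vartheta\in\Theta$, with the following properties. First, $\sum_{\vartheta\in S}F_\vartheta\le\one$ whenever the points of $S$ are at least $R/\sqrt n$ apart. Second, for all $\theta,\vartheta\in\Theta$,
\begin{equation}\label{eq:filter}
\left|c^{-1}\tr F_\vartheta\rho_\theta^{\otimes n}-e^{-\J(\vartheta)u^2/2}\right|\le\eta\,e^{-|u|},\qquad u=\sqrt n\,(\theta-\vartheta).
\end{equation}
\end{proposition}

Both propositions are proved in App.~\ref{app:width}. The filters are built from the normalized RLD $K=\rho'\rho^{-1}/\sqrt{\J}$, which satisfies
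\begin{equation}\label{eq:moments}
\tr\rho K=0,\qquad \tr\rho K^2=\tr\rho K^\dagger K=1,\qquad \tr\rho'K=\sqrt{\J}.
\end{equation}
In general $K$ is not Hermitian and is not an observable. Its two second moments coincide, however. When a function of its sum over the copies is used as a Kraus operator, that sum therefore behaves like a \emph{real} Gaussian variable carrying Fisher information $\J$ per copy.

\section{Stopping times for mixed states}\label{sec:mixed}

\subsection{The twin-peaks test}

\begin{theorem}\label{thm:mixed}
Let the model be regular and fix $A>1$.
\begin{enumerate}
\item[(a)] Every consistent family of twin-peaks strategies satisfies, at every interior $\theta$,
\begin{equation}\label{eq:rld}
\liminf_{\delta\to0}\delta^2\,\E_\theta N\ge\frac{2\log A}{\J(\theta)} .
\end{equation}
If $\Theta$ is the circle and $\J$ is constant, consistency is not needed.
\item[(b)] There is a consistent family of twin-peaks strategies, all of whose effects have rank one, with $\delta^2\,\E_\theta N\to2\log A/\J(\theta)$ at every $\theta$.
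\item[(c)] For a consistent family of $M$-block twin-peaks strategies with $M$ fixed, Eq.~\eqref{eq:rld} holds with $\I$ in place of $\J$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:mixed}. In part (b), a short first stage locates $\theta$ roughly and sets the sample size. A second stage applies the filters at many nearby points and divides the failure operator equally among them. Every outcome then has a Gaussian peak on a low background. Finally we refine the measurement to rank one while keeping this shape. The state left after a rank-one effect is independent of $\theta$, so the record withholds nothing that could later be recovered. The background is low but wide, and Theorem~\ref{thm:mixed} does not assert accuracy on the scale $\delta$.

For purity testing along a known axis, $\rho_r=(\one+r\sigma_z)/2$ with $0\le r\le r_{\max}<1$, we have $\J=\I=1/(1-r^2)$. The cost $2(1-r^2)\log A/\delta^2$ found in Ref.~\cite{Morelli} is then optimal among consistent strategies, at every fixed threshold and interior $r$. For a noisy phase, $\rho_\theta=(\one+r\cos\theta\,\sigma_x+r\sin\theta\,\sigma_y)/2$ with $0<r<1$, we have $\I=r^2$ and $\J=r^2/(1-r^2)$. The optimum over all strategies is then a fraction $1-r^2$ of the QFI prediction.

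\subsection{The complement test}

Define $z_\epsilon$ by $\Pr(|Z|\le z_\epsilon)=1-\epsilon$. Reference~\cite{Morelli} obtains the stopping time $z_\epsilon^2/(I\delta^2)$ for the complement test from the Bernstein--von Mises theorem. The next theorem shows how much earlier a quantum strategy can pass this test.

\begin{theorem}\label{thm:comp}
Let the model be regular, fix $0<\epsilon<1$, and let $U$ be a compact interval of positive length in the interior of $\Theta$. Let $\Pi_\delta(t)$ be the supremum, over all strategies, of the prior-averaged probability that $N\le t/\delta^2$ and Eq.~\eqref{eq:comp} holds with $\hat\theta\in U$. Put $t_*=z_\epsilon^2/\max_U\J$.
\begin{enumerate}
\item[(a)] If $0<t<t_*$, then $\Pi_\delta(t)\le e^{-b/\delta^2}$ for some $b>0$ and all small $\delta$.
\item[(b)] If $t>t_*$, then $\liminf_{\delta\to0}\Pi_\delta(t)>0$.
\end{enumerate}
\end{theorem}

Every interval counted here is correct with posterior probability at least $1-\epsilon$. The theorem concerns the chance of stopping early, and makes no claim about the mean stopping time.

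\section{Phase testing with pure states}\label{sec:phase}

We now take $\ket\theta=(\ket0+e^{\ii\theta}\ket1)/\sqrt2$ with the uniform prior on the circle. In the basis of Dicke states,
\begin{equation}\label{eq:dicke}
\ket\theta^{\otimes n}=\sum_{j=0}^n\sqrt{p_j}\,e^{\ii j\theta}\ket j,\qquad p_j=2^{-n}\binom nj .
\end{equation}
For any signs $s_j=\pm1$, the vectors
\begin{equation}\label{eq:basis}
\ket{v_\phi}=\frac1{\sqrt{n+1}}\sum_{j=0}^ns_je^{\ii j\phi}\ket j,\qquad \phi\in\frac{2\pi}{n+1}\{0,1,\dots,n\},
\end{equation}
form an orthonormal basis of the symmetric subspace. With all signs positive, this is the discrete form of the covariant measurement used in Ref.~\cite{Morelli}. Changing only the signs is enough to reach the optimum.

\begin{theorem}\label{thm:pure}
Fix $A>1$, and let $N_*(A,\delta)$ be the infimum of $\E N$ over all twin-peaks strategies for the pure qubit phase with uniform prior. As $\delta\to0$,
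\begin{equation}\label{eq:pure}
N_*(A,\delta)\sim\frac{2\arcosh^2\!\sqrt A}{\delta^2\log(1/\delta)} .
\end{equation}
The lower bound holds for $\E_\theta N$ at every $\theta$. It is attained by a consistent family of measurements~\eqref{eq:basis} with deterministic sample sizes.
\end{theorem}

At the threshold $A=19$ of Ref.~\cite{Morelli}, the leading term drops from about $5.89/\delta^2$ to about $9.26/[\delta^2\log(1/\delta)]$.

The proof, in App.~\ref{app:phase}, rests on a count of frequencies. A peak satisfying Eq.~\eqref{eq:tp} needs Fourier components up to $k\approx2\arcosh(\sqrt A)/\delta$, as in Dolph's design of antenna arrays~\cite{Dolph}. With $n$ copies these components are suppressed by $e^{-k^2/2n}$. But the peak need only carry a probability of roughly $\delta$ to stand above a flat background. Equating these two quantities gives Eq.~\eqref{eq:pure}. The small weight of the peak also limits what the test certifies.

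\begin{proposition}[Calibration]\label{prop:cal}
For the pure qubit phase with uniform prior, let $P_{\rm err}=P(|\hat\theta-\theta|>\delta)$.
\begin{enumerate}
\item[(a)] Every family of strategies with $\E N=o(\delta^{-2})$ as $\delta\to0$ has $P_{\rm err}\to1$.
\item[(b)] Every twin-peaks strategy using at most $n$ copies has $P_{\rm err}\le(1+2\pi\sqrt n)/A$.
\item[(c)] For even $n\to\infty$ and $\delta=n^{-1/4}$, there are twin-peaks strategies on $n$ copies with $A=\Omega(\sqrt n/\log^3n)$ and $P_{\rm err}\to1$.
\end{enumerate}
\end{proposition}

Thus the threshold $A=(1+2\pi\sqrt n)/\epsilon$ guarantees an average error of at most $\epsilon$ for every measurement and every tolerance. Its growth with $n$ cannot be reduced by more than logarithmic factors.

\section{Conclusions}

We have determined the leading cost of the twin-peaks test, at fixed threshold and vanishing tolerance, in two settings. For regular full-rank models and consistent estimates it is set by the RLD information, while blocks of bounded size remain limited by the QFI. For the pure qubit phase it is of order $1/[\delta^2\log(1/\delta)]$. In that example, minimizing the cost at a fixed threshold forces the error probability to one. Comparisons between arbitrary measurements should therefore use the complement test or a threshold that grows with the sample size. For the complement test in regular models, the RLD information marks the earliest stop that has non-vanishing probability.

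The optimal costs are asymptotic, and we have not estimated how small $\delta$ must be for the savings to appear. Models of intermediate rank and models with several parameters are not covered.

\appendix

\section{Bounds on the width of the likelihood}\label{app:width}

\subsection{Proof of Proposition~\ref{prop:width}}

We first turn the first-order simulation of Ref.~\cite{Matsumoto} into an exact local one. Write $\rho=\rho_{\theta_0}$ and $\rho^{-1/2}\rho'\rho^{-1/2}=\sum_{y=1}^d x_y\ket{e_y}\bra{e_y}$, with orthonormal $e_y$. Put
\begin{equation}
q_y=\bra{e_y}\rho\ket{e_y},\qquad \tau_y=\rho^{1/2}\ket{e_y}\bra{e_y}\rho^{1/2}/q_y .
\end{equation}
The $\tau_y$ are states, with $\rho=\sum q_y\tau_y$, $\rho'=\sum q_yx_y\tau_y$ and $\sum q_yx_y^2=\J(\theta_0)$. Since $\rho>0$, it is the barycenter of $d^2$ further states $\tau_{d+1},\dots,\tau_{d+d^2}$ that form a basis of the Hermitian matrices.

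Choose $\eta\in(0,1)$ with $\J(\theta_0)/(1-\eta)<\kappa$. For $y\le d$, let $p_\theta(y)=q_y[1-\eta+(\theta-\theta_0)x_y]$. For $y>d$, let $p_\theta(y)$ be the coordinates of $\rho_\theta-\sum_{y\le d}p_\theta(y)\tau_y$ in that basis. At $\theta_0$ these coordinates equal $\eta/d^2$ and have zero derivative. Near $\theta_0$, therefore, $p_\theta$ is a strictly positive $C^2$ probability vector with $\rho_\theta=\sum_yp_\theta(y)\tau_y$. Its Fisher information at $\theta_0$ is $\J(\theta_0)/(1-\eta)$.

The function $\Gamma(\nu,\theta)=-\sum_y\nu(y)\,\partial_\theta^2\log p_\theta(y)$ is continuous, and equals this Fisher information at $(p_{\theta_0},\theta_0)$. Hence there are $s>0$ and an open interval $V\ni\theta_0$ such that, for $\theta\in V$,
\begin{equation}
\|p_\theta-p_{\theta_0}\|_1\le s,\qquad \Gamma(\nu,\theta)\le\kappa\quad\text{whenever }\|\nu-p_{\theta_0}\|_1\le2s .
\end{equation}
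Call a string $\mathbf y=(y_1,\dots,y_n)$ typical if its empirical distribution $\nu$ is within $2s$ of $p_{\theta_0}$. For $N(m)\le n$ and $\theta\in V$,
\begin{equation}
L_m(\theta)=\sum_{\mathbf y}W(m|\mathbf y)\,p_\theta(\mathbf y),\qquad W(m|\mathbf y)=\tr(E_m\otimes\one)(\tau_{y_1}\otimes\dots\otimes\tau_{y_n})\ge0,
\end{equation}
where $p_\theta(\mathbf y)=\prod_ip_\theta(y_i)$. By Eq.~\eqref{eq:povm}, $\int_{N\le n}W(m|\mathbf y)\,\dd m\le1$. Let $G_m$ be the part of the sum over typical strings. Let $\Delta_m$ be the sum of $W(m|\mathbf y)\sup_{\theta\in V}p_\theta(\mathbf y)$ over the other strings.

For typical $\mathbf y$, the function $x\mapsto n\kappa x^2/2+\log p_{\theta+x}(\mathbf y)$ is convex. Thus $e^{n\kappa x^2/2}G_m(\theta+x)$ is convex, and its even part is nondecreasing for $x\ge0$. This proves the claim about Eq.~\eqref{eq:mono}.

All strings with the same empirical distribution $\nu$ have the same probability, and their total probability is at most $e^{-nD(\nu\|p_\theta)}$. For atypical $\nu$ and $\theta\in V$, Pinsker's inequality bounds this by $e^{-ns^2/2}$. Hence $\int_{N\le n}\Delta_m\,\dd m\le(n+1)^{d+d^2}e^{-ns^2/2}$, which proves Eq.~\eqref{eq:split}. \qed

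\subsection{Proof of Proposition~\ref{prop:filter}}

Split the copies into groups of $n_1=\lceil\gamma n\rceil$ and $k=n-n_1$, with $\gamma\in(0,1/2)$ chosen below. Note that $\J$ is bounded above and away from zero on $\Theta$.

\emph{Step 1: a coarse window.} Measure each copy in the first group with a fixed finite informationally complete measurement. Let $\tilde\theta$ be a parameter whose outcome distribution is closest to the observed frequencies. By regularity and compactness, $\|\rho_\theta-\rho_{\theta'}\|$ is at least a constant times $|\theta-\theta'|$. Hoeffding's inequality then gives constants $C,b>0$, depending only on the model and this measurement, with
$P_\theta(|\tilde\theta-\theta|\ge x)\le Ce^{-bn_1x^2}$.

Let $Q_\vartheta$ be the effect of the event $|\tilde\theta-\vartheta|<R/(2\sqrt n)$. These events are disjoint for points at least $R/\sqrt n$ apart. The probability $q=\tr Q_\vartheta\rho_\theta^{\otimes n_1}$ obeys
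\begin{equation}\label{eq:pilot}
1-q\le Ce^{-b\gamma R^2/16}\quad(|u|\le R/4),\qquad q\le Ce^{-b\gamma u^2/4}\quad(|u|\ge R).
\end{equation}

\emph{Step 2: a central limit theorem for the RLD.} Let $K$ be the normalized RLD at $\vartheta$. The identities~\eqref{eq:moments} follow from cyclicity of the trace. For a finite sum $g(x)=\sum_lg_le^{\ii s_lx}$ with real $s_l$, define on the second group
\begin{equation}
X=\sum_lg_l\bigl(e^{\ii s_lK/\sqrt k}\bigr)^{\otimes k},\qquad Y=X^\dagger X\ge0 .
\end{equation}
For $\theta=\vartheta+v/\sqrt k$, we have $\rho_\theta=\rho_\vartheta+v\rho_\vartheta'/\sqrt k+O(1/k)$, with a traceless remainder. Expanding the exponentials and using Eq.~\eqref{eq:moments} and its complex conjugate,
\begin{equation}
\tr\rho_\theta\,e^{-\ii s'K^\dagger/\sqrt k}e^{\ii sK/\sqrt k}
=1+\frac1k\Bigl[\ii(s-s')v\sqrt{\J(\vartheta)}-\frac{(s-s')^2}{2}\Bigr]+O(k^{-3/2}).
\end{equation}
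The $k$th power tends to the mean of $e^{\ii(s-s')(v\sqrt{\J(\vartheta)}+Z)}$. Therefore, uniformly in $\vartheta$ and in bounded $v$,
\begin{equation}\label{eq:clt}
\tr Y\rho_\theta^{\otimes k}=\Phi\bigl(v\sqrt{\J(\vartheta)}\bigr)+o(1),\qquad \Phi(x)=\E\,|g(x+Z)|^2 .
\end{equation}
A product of four such exponentials has expectation $1+O(1/k)$, because $\tr\rho_\theta K=O(k^{-1/2})$. Hence, with the same uniformity,
\begin{equation}\label{eq:second}
\tr Y^2\rho_\theta^{\otimes k}=O(1).
\end{equation}

\emph{Step 3: the choice of $g$.} Take $|g|^2$ to be a Fej\'er kernel of period $T$, normalized to have integral $\sqrt{2\pi}$ over one period. As its order grows, $\Phi$ converges uniformly to $\sum_{l\in\mathbb Z}e^{-(x-lT)^2/2}$. Taking $T$ large and then the order large, we can make $\Phi\le2$ everywhere and $\Phi$ arbitrarily close to $e^{-x^2/2}$ on any given bounded interval.

\emph{Step 4: truncation.} For $0<c\le1$, define by functional calculus
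\begin{equation}
F_\vartheta=Q_\vartheta\otimes\min(cY,\one).
\end{equation}
The first claimed property follows from Step 1. Write $c^{-1}\tr F_\vartheta\rho_\theta^{\otimes n}=qy$, where $y=\tr\min(Y,c^{-1})\rho_\theta^{\otimes k}$. Then $0\le y\le1/c$ and
\begin{equation}\label{eq:trunc}
\tr(Y-cY^2)\rho_\theta^{\otimes k}\le y\le\tr Y\rho_\theta^{\otimes k}.
\end{equation}
Put $h=e^{-(1-\gamma)\J(\vartheta)u^2/2}$, and note that $v=u\sqrt{k/n}$ with $k/n\to1-\gamma$. We choose the constants in the following order, each independently of $n$ and $\vartheta$.
\begin{enumerate}
\item Choose $\gamma$ so that $|h-e^{-\J(\vartheta)u^2/2}|\le\frac\eta2e^{-|u|}$ for all $u$.
\item Choose $R$ so that $(1-q)h\le\frac\eta4e^{-|u|}$ for all $u$. This uses Eq.~\eqref{eq:pilot} for $|u|\le R/4$ and the decay of $h$ elsewhere.
\item Choose $u_1\ge R$ so that $3q\le\frac\eta4e^{-|u|}$ for $|u|\ge u_1$, using Eq.~\eqref{eq:pilot}.
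\item Choose $g$ as in Step 3, and then $c$, so that $|y-h|\le\frac\eta4e^{-u_1}$ for $|u|\le u_1$ and all large $n$. This uses Eqs.~\eqref{eq:clt}, \eqref{eq:second} and \eqref{eq:trunc}.
\item Choose $u_2\ge u_1$ so that $q/c\le\frac\eta4e^{-|u|}$ for $|u|\ge u_2$.
\end{enumerate}
For large $n$, Eq.~\eqref{eq:clt} and $\Phi\le2$ give $|y-h|\le3$ when $u_1\le|u|\le u_2$. Beyond $u_2$ we have $|y-h|\le1/c$. In all three ranges, $q|y-h|\le\frac\eta4e^{-|u|}$. Since $|qy-h|\le(1-q)h+q|y-h|$, Eq.~\eqref{eq:filter} follows. \qed

\section{Stopping times for mixed states}\label{app:mixed}

\subsection{Lower bounds}

In this subsection $n=\lfloor t/\delta^2\rfloor$, and $V_0\subset V$ is a compact neighborhood of the interior point $\theta_0$.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(a)]
Let $0<t<2\log A/\J(\theta_0)$. Choose $\kappa>\J(\theta_0)$ with $e^{t\kappa/2}<A$, and apply Proposition~\ref{prop:width}. Consider a record with $N\le n$ and $\hat\theta\in V_0$. For small $\delta$, Eqs.~\eqref{eq:split}, \eqref{eq:mono} and \eqref{eq:tp} give
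\begin{equation}
L_m(\hat\theta)\le\Delta_m+e^{t\kappa/2}\,\frac{L_m(\hat\theta+\delta)+L_m(\hat\theta-\delta)}2
\le\Delta_m+\frac{e^{t\kappa/2}+o(1)}A\,L_m(\hat\theta).
\end{equation}
The $o(1)$ comes only from the uniform continuity of $\log w$. Thus $L_m(\hat\theta)=O(\Delta_m)$. Since $\hat\theta$ maximizes $wL_m$, we have $L_m(\theta)=O(\Delta_m)$ for every $\theta\in\Theta$. Integrating over records,
\begin{equation}\label{eq:strong}
\sup_\theta P_\theta(N\le n,\ \hat\theta\in V_0)=O(e^{-bn}).
\end{equation}
Consistency gives $P_{\theta_0}(\hat\theta\notin V_0)\to0$. Hence $P_{\theta_0}(N\le n)\to0$ and $\liminf\delta^2\E_{\theta_0}N\ge t$. If $\Theta$ is the circle and $\J$ is constant, finitely many neighborhoods $V_0$ cover $\Theta$, and Eq.~\eqref{eq:strong} suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(c)]
Choose $t>0$ and $\kappa>\I(\theta_0)$ with $t\kappa<2\log A$. Consider the functions $-\partial_\theta^2\log\tr E\rho_\theta^{\otimes k}$ with $k\le M$, $E\ge0$ and $\tr E=1$. By compactness and full rank, they are uniformly bounded and equicontinuous. The function $-\partial_\theta^2\log L_m$ is a sum of such terms, one for each block.

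Under $P_{\theta_0}$, the conditional mean of a term evaluated at $\theta_0$ is the Fisher information of that block. It is at most $k\I(\theta_0)$ for a block of size $k$. The sum over blocks completed within the first $n$ copies is therefore at most $n\I(\theta_0)$ plus a martingale of variance $O(n)$. By equicontinuity and Chebyshev's inequality, there is an open interval $V\ni\theta_0$ such that, outside an event of vanishing probability, $N\le n$ implies $-\partial_\theta^2\log L_m\le n\kappa$ on $V$. If also $\hat\theta\in V_0$, then
\begin{equation}
2\log L_m(\hat\theta)-\log L_m(\hat\theta+\delta)-\log L_m(\hat\theta-\delta)\le t\kappa .
\end{equation}
Equation~\eqref{eq:tp} requires the left side to be at least $2\log A-o(1)$, a contradiction for small $\delta$. By consistency, $P_{\theta_0}(N\le n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
Choose $\kappa>\max_U\J$ with $t\kappa<z_\epsilon^2$. By compactness it is enough to treat centers in the neighborhood $V_0$ of one point $\theta_0\in U$. For large enough $T>1$,
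\begin{equation}
\beta:=\frac{\int_0^1e^{-t\kappa y^2/2}\,\dd y}{\int_0^Te^{-t\kappa y^2/2}\,\dd y}<1-\epsilon .
\end{equation}
By Eq.~\eqref{eq:mono}, $G_m(\hat\theta+\delta y)+G_m(\hat\theta-\delta y)$ equals $e^{-t\kappa y^2/2}$ times a nonnegative nondecreasing function of $y\in[0,T]$. The integral of $G_m$ over $|\theta-\hat\theta|\le\delta$ is thus at most $\beta$ times its integral over $|\theta-\hat\theta|\le T\delta$. With $p(m)=\int_\Theta wL_m\,\dd\theta$, continuity of the prior gives
\begin{equation}
\int_{|\theta-\hat\theta|\le\delta}wL_m\,\dd\theta\le[\beta+o(1)]\,p(m)+\Delta_m .
\end{equation}
A record satisfying Eq.~\eqref{eq:comp} therefore has $p(m)=O(\Delta_m)$. Integrating and using Eq.~\eqref{eq:split} completes the proof.
\end{proof}

\subsection{Attaining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Choose a compact interval $U'\subset U$ of positive length on which $t\J>z_\epsilon^2$. Apply Proposition~\ref{prop:filter} with $n=\lfloor t/\delta^2\rfloor$, and let $S$ be a grid of spacing $R/\sqrt n$ filling $U'$. Measure the effects $F_\vartheta$, $\vartheta\in S$, completed by a failure outcome. By Eq.~\eqref{eq:filter}, uniformly in $\vartheta\in S$, outcome $\vartheta$ has prior-averaged probability
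\begin{equation}
\frac{c\,w(\vartheta)}{\sqrt n}\Bigl[\sqrt{2\pi/\J(\vartheta)}+O(\eta)+o(1)\Bigr].
\end{equation}
Its posterior assigns mass $\Pr\bigl(|Z|\le\sqrt{t\J(\vartheta)}\bigr)+O(\eta)+o(1)$ to $|\theta-\vartheta|\le\delta$, and has variance $[1+O(\eta)+o(1)]/[n\J(\vartheta)]$. The constants in $O(\eta)$ depend only on the model and the prior. For small fixed $\eta$ and all small $\delta$, each of these outcomes satisfies Eq.~\eqref{eq:comp}. Their number is proportional to $\sqrt n$, so their total probability stays bounded away from zero.
\end{proof}

Theorem~\ref{thm:mixed}(b) needs two lemmas. The first refines a measurement to rank one while nearly preserving its likelihoods. It uses the Hanson--Wright inequality~\cite{RV}: for a vector $s$ of independent uniform signs and a Hermitian matrix $B$,
\begin{equation}\label{eq:hw}
\Pr\bigl(|s^{\mathsf T}Bs-\tr B|>x\bigr)\le2\exp\Bigl[-c_0\min\Bigl(\frac{x^2}{\tr B^2},\frac x{\|B\|}\Bigr)\Bigr],
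\end{equation}
with an absolute constant $c_0>0$.

\begin{lemma}\label{lem:rank}
Fix a regular model, a finite set $S$ and $x>0$. For all large $n$ and every measurement $\{E_a\}_{a\in S}$ on $n$ copies, there are positive operators $E_{a,l}$ of rank at most one, $l=1,\dots,D=d^n$, with $\sum_lE_{a,l}=E_a$ and
\begin{equation}
\bigl|D\tr E_{a,l}\rho_\theta^{\otimes n}-\tr E_a\rho_\theta^{\otimes n}\bigr|\le x\qquad\text{for all }a,l,\theta .
\end{equation}
\end{lemma}

\begin{proof}
Take independent uniform signs $s_1,\dots,s_D$ and the orthonormal basis $\ket{f_l}=D^{-1/2}\sum_ys_ye^{2\pi\ii ly/D}\ket y$. Put $E_{a,l}=\sqrt{E_a}\ket{f_l}\bra{f_l}\sqrt{E_a}$. Then $D\tr E_{a,l}\rho_\theta^{\otimes n}=s^{\mathsf T}Bs$, where $B$ is a unitary conjugate of $\sqrt{E_a}\rho_\theta^{\otimes n}\sqrt{E_a}$ that does not depend on $s$. With $\lambda=\max_\theta\|\rho_\theta\|<1$, both $\|B\|$ and $\tr B^2$ are at most $\lambda^n$.

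By Eq.~\eqref{eq:hw}, a deviation above $x/2$ at given $a,l,\theta$ has probability at most $2\exp(-c_1\lambda^{-n})$, with $c_1>0$ depending only on $x$. The deviation is Lipschitz in $\theta$ with constant $O(nD)$, so it suffices to control it on a net of $O(nD)$ points. The union bound over these $O(nD^2)$ events tends to zero.
\end{proof}

\begin{lemma}\label{lem:pass}
Let the model be regular, and let $\tilde w>0$ be continuous on $\Theta$ with maximum $\tilde w(\theta_*)=1$. Let $t>2\log A/\J(\theta_*)$ and $\xi>0$. For all small $\delta$ there is a finite rank-one measurement on $n=\lfloor t/\delta^2\rfloor$ copies such that, for every outcome, each maximizer $\hat\theta$ of $\tilde wL_m$ lies within $\xi$ of $\theta_*$ and satisfies Eq.~\eqref{eq:tp} with $\tilde w$ in place of $w$.
\end{lemma}

\begin{proof}
Choose $\kappa<\J(\theta_*)$ with $e^{t\kappa/2}>A$. Then choose $\eta\in(0,1/7)$ so small that $\zeta=\sqrt{-2\log(1-7\eta)}$ satisfies $\zeta<\sqrt{t\kappa}$ and
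\begin{equation}\label{eq:margin}
1-4\eta>A\bigl[e^{-(\sqrt{t\kappa}-\zeta)^2/2}+3\eta\bigr].
\end{equation}
Take $c$ and $F_\vartheta$ from Proposition~\ref{prop:filter}. Fix a finite set $S$, independent of $\delta$, of at least $1/(c\eta)$ points within $\xi/2$ of $\theta_*$ at which $\tilde w\ge1-\eta$ and $\J\ge\kappa$. For large $n$, the operators
\begin{equation}
E_\vartheta=F_\vartheta+\frac1{|S|}\Bigl(\one-\sum_{\vartheta'\in S}F_{\vartheta'}\Bigr),\qquad\vartheta\in S,
\end{equation}
form a measurement. Refine it by Lemma~\ref{lem:rank} with $x=c\eta$. For each resulting outcome $m=(\vartheta,l)$, the function $DL_m/c$ is uniformly within $3\eta$ of $e^{-n\J(\vartheta)(\theta-\vartheta)^2/2}$. Hence $f=\tilde wDL_m/c$ satisfies
\begin{equation}
f(\vartheta)\ge1-4\eta,\qquad f(\theta)\le e^{-n\kappa(\theta-\vartheta)^2/2}+3\eta\quad\text{for all }\theta .
\end{equation}
Every maximizer thus obeys $\sqrt{n\kappa}\,|\hat\theta-\vartheta|\le\zeta$. If $|\theta-\hat\theta|\ge\delta$, then $\sqrt{n\kappa}\,|\theta-\vartheta|\ge\sqrt{t\kappa}-\zeta-o(1)$. Equation~\eqref{eq:margin} now gives $f(\hat\theta)\ge Af(\theta)$ for small $\delta$.
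\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(b)]
Measure $n_0$ copies individually with a fixed finite, informationally complete, rank-one measurement. Let $\tilde w$ be the resulting posterior density, rescaled to have maximum one, and let $\theta_*$ be a maximizer. Then apply Lemma~\ref{lem:pass} with $t=(1+1/n_0)\,2\log A/\J(\theta_*)$ and $\xi=1/n_0$. The first stage has finitely many records, so this defines a twin-peaks strategy for all $\delta$ below some $\delta(n_0)>0$. Its effects are tensor products of rank-one operators. After decreasing $\delta(n_0)$, continuity also ensures that Eq.~\eqref{eq:tp} is never met during the first stage, so the strategy stops at its first opportunity.

Let $n_0\to\infty$ as $\delta\to0$, slowly enough that $\delta<\delta(n_0)$ and $n_0\delta^2\to0$. Under $P_\theta$, the first-stage log-likelihood divided by $n_0$ converges uniformly, by the law of large numbers, to a continuous function whose only maximum is at $\theta$. Hence $\theta_*\to\theta$ and $\hat\theta\to\theta$ in probability. The variable $\delta^2N$ is bounded and converges in probability to $2\log A/\J(\theta)$, so its mean does too.
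\end{proof}

\section{The pure qubit phase}\label{app:phase}

Write $a=\arcosh\sqrt A$ and $\ell=\log(1/\delta)$. With $T_k$ the Chebyshev polynomial and $0<\delta<\pi$, define the trigonometric polynomial of degree $k$
\begin{equation}
C_{k,\delta}(\theta)=T_k\bigl(x(\theta)\bigr),\qquad x(\theta)=\frac{2\cos^2(\theta/2)}{\cos^2(\delta/2)}-1 .
\end{equation}
It is even, decreases on $[0,\delta]$, and has modulus at most one for $\delta\le|\theta|\le\pi$. If $\delta\to0$ and $k\delta\to\omega$, then $T_k(\cosh y)=\cosh ky$ gives
\begin{equation}\label{eq:cheblim}
C_{k,\delta}(y\delta)\to\cosh\bigl(\omega\sqrt{1-y^2}\bigr),\qquad0\le y\le1 .
\end{equation}
For every real trigonometric polynomial $f$ of degree at most $k$,
\begin{equation}\label{eq:cheb}
f(0)\le C_{k,\delta}(0)\max_{\delta\le|\theta|\le\pi}|f(\theta)| .
\end{equation}
Indeed, the even part of $f$ is a polynomial of degree at most $k$ in $x(\theta)$, which covers $[-1,1]$ on that arc. A polynomial of this degree that is bounded by one on $[-1,1]$ is at most $T_k(x)$ at every $x>1$.

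\subsection{Lower bound in Theorem~\ref{thm:pure}}

Consider records with $N(m)\le n$, and pad their effects to $n$ copies. By Eq.~\eqref{eq:dicke}, the $l$th Fourier coefficient of the likelihood is
$\hat L_m(l)=\sum_j\sqrt{p_jp_{j+l}}\,\bra jE_m\ket{j+l}$.
Positivity bounds the modulus of each matrix element by the mean of the two corresponding diagonal elements. By Eq.~\eqref{eq:povm}, its integral over $m$ is at most one. For $l>0$, the Cauchy--Schwarz inequality with $\lambda=l/n$ then gives
\begin{align}
\int_{N\le n}|\hat L_m(l)|\,\dd m\le\sum_j\sqrt{p_jp_{j+l}}
&\le e^{-\lambda l}\Bigl(\sum_jp_je^{-\lambda(2j-n)}\Bigr)^{1/2}\Bigl(\sum_jp_je^{\lambda(2j-n)}\Bigr)^{1/2}\nonumber\\
&=e^{-\lambda l}\cosh^n\lambda\le e^{-l^2/2n}.
\end{align}
The Fourier tail $\Delta_m=\sum_{|l|>k}|\hat L_m(l)|$ therefore satisfies
\begin{equation}
\int_{N\le n}\Delta_m\,\dd m\le2\int_k^\infty e^{-y^2/2n}\,\dd y\le\sqrt{2\pi n}\,e^{-k^2/2n}.
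\end{equation}

Let $h=L_m(\hat\theta)$, and let $f$ be the Fourier truncation of $L_m-h/(2A)$ to degree $k$. By Eq.~\eqref{eq:tp}, $0\le L_m\le h/A$ at distance $\delta$ or more from $\hat\theta$, so $|f|\le h/(2A)+\Delta_m$ there. Also $f(\hat\theta)\ge h-h/(2A)-\Delta_m$. Put $B=[1+C_{k,\delta}(0)]/2$. Equation~\eqref{eq:cheb}, translated to $\hat\theta$, gives $h\le2B[h/(2A)+\Delta_m]$. Since $L_m(\theta)\le h$, we obtain, whenever $B<A$,
\begin{equation}\label{eq:finite}
P_\theta(N\le n)\le\frac{2AB}{A-B}\sqrt{2\pi n}\;e^{-k^2/2n}\qquad\text{for all }\theta .
\end{equation}

Fix $\eta\in(0,1)$, and take $k=\lfloor2(1-\eta)a/\delta\rfloor$ and $n=\lfloor2(1-\eta)^3a^2/(\delta^2\ell)\rfloor$. Then $B\to\cosh^2[(1-\eta)a]<A$ and $k^2/2n\sim\ell/(1-\eta)$. The right side of Eq.~\eqref{eq:finite} is $\delta^{\eta/(1-\eta)+o(1)}$, which tends to zero. Thus $\E_\theta N\ge[1-o(1)]n$, uniformly over $\theta$ and over strategies. Letting $\eta\to0$ proves the lower bound.

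\subsection{Upper bound in Theorem~\ref{thm:pure}}

The measurement~\eqref{eq:basis} has likelihood
\begin{equation}\label{eq:amp}
L_\phi(\theta)=\frac{|\alpha(\theta-\phi)|^2}{n+1},\qquad\alpha(\theta)=\sum_js_j\sqrt{p_j}\,e^{\ii(j-n/2)\theta}.
\end{equation}
All outcomes have the same profile up to translation, so it suffices to make $|\alpha|^2$ satisfy Eq.~\eqref{eq:tp}. Fix $\eta\in(0,1)$ and choose
\begin{equation}
\delta'=\frac\delta{1+\eta},\qquad k=\Bigl\lceil\frac{(1+\eta)a}{\delta'}\Bigr\rceil,\qquad n\sim\frac{2(1+\eta)^5a^2}{\delta^2\ell}\ \text{ even},\qquad q=\lceil\sqrt n\rceil=o(k).
\end{equation}

\emph{Target amplitude.} Write $C=C_{k,\delta'}$. The Fej\'er kernel $\mathcal F(\theta)=\sum_{|l|<q}(1-|l|/q)e^{\ii l\theta}$ has mean one and satisfies $0\le\mathcal F\le\mathcal F(0)=q$. Put
\begin{equation}
\chi(\theta)=\frac{C(\theta)\mathcal F(\theta)}{C(0)}=\sum_{|l|\le k+q}\chi_le^{\ii l\theta},
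\end{equation}
and $\chi_l=0$ for other $l$. The coefficients are real, and $|\chi_l|\le1$ because $|\chi|\le\mathcal F$. Let $p_*=p_{n/2+k+q}$, the smallest $p_j$ with $|j-n/2|\le k+q$. As $k+q=O(\sqrt{n\log n})$, Stirling's formula gives
\begin{equation}\label{eq:pstar}
p_*\sim\sqrt{\frac2{\pi n}}\;e^{-2(k+q)^2/n}=n^{-1/2}\,\delta^{1/(1+\eta)+o(1)} .
\end{equation}
The height $H=\sqrt{p_*}\,\chi(0)$ thus satisfies $H^2=\delta^{-\eta/(1+\eta)+o(1)}$.

\emph{Random signs.} Put $\mu_j=\chi_{j-n/2}\sqrt{p_*/p_j}\in[-1,1]$. Divide the indices into consecutive blocks of length $b=\lceil\log n\rceil$, the last possibly shorter. Draw one independent uniform number in $[-1,1]$ for each block. Set $s_j=1$ if the number of its block is below $\mu_j$, and $s_j=-1$ otherwise. Then $s_j$ has mean $\mu_j$, so $\alpha$ has mean $\sqrt{p_*}\,\chi$.

We bound the fluctuation by the method of Salem and Zygmund~\cite{SZ}. A block contributes at most $(b\sum_{j\in\rm block}p_j)^{1/2}$ to $|\alpha(\theta)|$, and the squares of these bounds sum to $b$. By Hoeffding's inequality, the real and imaginary parts of $\alpha(\theta)$ each deviate from their means by more than $3\sqrt{b\log n}$ with probability at most $2n^{-9/2}$. The deviation is Lipschitz with constant $O(n^{3/2})$. A union bound over $n^2$ equally spaced angles shows that, with probability tending to one,
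\begin{equation}\label{eq:noise}
\sup_\theta\bigl|\alpha(\theta)-\sqrt{p_*}\,\chi(\theta)\bigr|=O\bigl(\sqrt{b\log n}\bigr)=o(H).
\end{equation}

\emph{The stopping condition.} For such signs, $|\alpha(0)|\ge[1-o(1)]H$ and $|\alpha(\theta)|\le[|C(\theta)|/C(0)+o(1)]H$ uniformly. By Eq.~\eqref{eq:cheblim}, $C(\eta\delta')/C(0)$ has a limit below one. Every maximizer $\hat\theta$ of $|\alpha|$ therefore has $|\hat\theta|<\eta\delta'=\delta-\delta'$. If $|\theta-\hat\theta|\ge\delta$, then $|\theta|\ge\delta'$ and $|C(\theta)|\le1$. The twin-peaks ratio is thus at least
$C(0)^2-o(1)=\cosh^2[(1+\eta)a]-o(1)$, which exceeds $A$ for small $\delta$.

\emph{Consistency.} Summing Eq.~\eqref{eq:amp} over outcomes gives, uniformly in $\theta$,
\begin{equation}
\E_\theta\,e^{\ii(\phi-\theta)}=\sum_js_js_{j+1}\sqrt{p_jp_{j+1}}+O(2^{-n}).
\end{equation}
The sequence $p_j$ is unimodal with maximum $O(n^{-1/2})$. Hence $\sum_j\sqrt{p_jp_{j+1}}\to1$, and the terms at block boundaries have total weight $O(1/b+n^{-1/2})$. Inside a block, $s_j\ne s_{j+1}$ has probability $|\mu_j-\mu_{j+1}|/2$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:pstar}, the expected weight of these sign changes is at most
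\begin{equation}
\Bigl(\sum_jp_j\mu_j^2\Bigr)^{1/2}\le\sqrt{(2k+2q+1)\,p_*}\to0 .
\end{equation}
By Markov's inequality, we can fix signs for which Eq.~\eqref{eq:noise} holds and $\E_\theta\,e^{\ii(\phi-\theta)}\to1$ uniformly. The estimate lies within $\delta$ of $\phi$, so it is consistent. Letting $\eta\to0$ sufficiently slowly with $\delta$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:cal}}

The generator of the phase on $n$ copies has variance $n/4$, so $\|\partial_\theta\rho_\theta^{\otimes n}\|_1=\sqrt n$. By Eq.~\eqref{eq:povm}, $\int_{N\le n}|L_m'(\theta)|\,\dd m\le\sqrt n$. Since $\max_\theta L_m\le L_m(0)+\int|L_m'|\,\dd\theta$,
\begin{equation}\label{eq:sum}
\int_{N\le n}\max_\theta L_m(\theta)\,\dd m\le1+2\pi\sqrt n .
\end{equation}

(a) An interval of radius $\delta$ has prior probability $\delta/\pi$. By Eq.~\eqref{eq:sum} and Markov's inequality, $1-P_{\rm err}\le(\delta/\pi)(1+2\pi\sqrt n)+\E N/n$. Choose $n=o(\delta^{-2})$ with $\E N=o(n)$.

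(b) Outside the reported interval, $L_m\le\max_\theta L_m/A$. Integrate and use Eq.~\eqref{eq:sum}.

(c) Use the measurement~\eqref{eq:basis} with independent signs of mean $\mu=1/\log n$. Let $\alpha_0$ be the amplitude~\eqref{eq:amp} with all signs positive. The argument for Eq.~\eqref{eq:noise}, with blocks of length one, gives signs for which $\sup|\alpha-\mu\alpha_0|=O(\sqrt{\log n})$. We have $\alpha_0(0)\ge1/\max_j\sqrt{p_j}=\Omega(n^{1/4})$. Summation by parts and unimodality give $|1-e^{\ii\theta}|\,|\alpha_0(\theta)|\le2\max_j\sqrt{p_j}$, so $\alpha_0(\theta)=O(1)$ for $|\theta|\ge\delta/2$.

The maximum of $|\alpha|^2$ is therefore $\Omega(\mu^2\sqrt n)$ and lies within $\delta/2$ of zero, while $|\alpha|^2=O(\log n)$ outside that range. This gives the stated threshold. By Parseval's identity, $|\alpha_0|^2$ has mean one over the circle. Hence
\begin{equation}
1-P_{\rm err}=\frac1{2\pi}\int_{|\theta-\hat\theta|\le\delta}|\alpha(\theta)|^2\,\dd\theta\le2\mu^2+O(\delta\log n)\to0,
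\end{equation}
where $\hat\theta$ is the chosen maximizer of $|\alpha|$. \qed

\end{document}
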